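\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\T}{\mathcal{T}}
\newcommand{\Pn}{P_{\mathrm{new}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\co}{co}

\title{\LARGE\bf Bilinear Controllability of a Simple Reparable System with Few Switches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reparable system alternates between operation and repair, and its distribution obeys a transport equation coupled with an integro-differential equation. Adu and Hu steer the two-state system to a steady state with decreasing density by a feedback repair rate whose gain is switched infinitely often. We study how much switching is needed when the repair rate is nonnegative and independent of time between switches. For each of their targets and every sufficiently large final time, one switch suffices. It can be dropped for all initial distributions exactly when the stationary repair rate of the target is bounded away from zero. Under periodic sampling, all targets are reachable if and only if the period is shorter than the maximal repair time $L$. We identify the targets that are lost otherwise; they are nonsmooth but Baire generic. Finitely many switches suffice in any time greater than $L$, and in time $L$ for a new device, but there is no universal bound on their number. For a failure rate $\lambda\ge 2/L$, some smooth targets need at least $\log^*(\lambda L)-3$ switches to be reached from a new device within time $L+1/\lambda$, where $\log^*$ is the iterated logarithm.
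\end{abstract}

\section{Introduction}

A maintenance policy tells a repair facility how quickly to complete a repair, given how long that repair has been in progress. Such a policy is easy to follow and costly to revise. It is therefore natural to ask how many revisions are needed to bring a system exactly to a prescribed distribution, and in particular to a prescribed availability.

For the model of Chung \cite{Chung}, well-posedness and convergence to the steady state under a fixed policy are established in \cite{XYZ,Hu}. Optimal maintenance is studied in \cite{BHM,HLXZ}. Exact controllability through the repair rate was taken up by Adu and Hu, for two states in \cite{AH} and with an additional degraded state in \cite{AH2}. They note that a suitable time-independent rate drives the system to the target exponentially. To arrive in finite time they adapt an idea of \cite{EKKB} and use a feedback whose gain is raised infinitely many times, on intervals that accumulate at the final time.

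Concatenations of time-independent multiplicative controls are a classical tool for \emph{approximate} controllability \cite{Khapalov}. For age-structured equations, exact controllability to equilibria is known with additive controls \cite{HMT}. A sampled multiplicative control stabilizes the age-structured chemostat asymptotically for every sampling period \cite{KK}. We know of no earlier result on exact controllability of a reparable system by finitely many time-independent rates. In this work we show that the infinitely many switches of \cite{AH} can be replaced by a single one when enough time is available, and we prove lower bounds that limit further improvement.

The model reads
\begin{align}
&\frac{dp_0(t)}{dt}=-\lambda p_0(t)+\int_0^L\mu(x,t)p_1(x,t)\,dx,\label{eq0}\\
&\frac{\partial p_1}{\partial t}+\frac{\partial p_1}{\partial x}=-\mu(x,t)p_1,\qquad p_1(0,t)=\lambda p_0(t),\label{eq1}
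\end{align}
with state $P(t)=(p_0(t),p_1(\cdot,t))$ in $X=\mathbb R\times L^1(0,L)$ and $P(0)=P_0$. Here
\begin{enumerate}
\item $p_0(t)$ is the probability of the good mode, and $\lambda>0$ is the failure rate;
\item $p_1(x,t)$ is the density of the failure mode with respect to the elapsed repair time $x\in(0,L)$, which we call the \emph{age} of the repair;
\item a \emph{static rate} is a measurable function $\mu(x)\ge0$ with $\int_0^l\mu<\infty$ for $l<L$ and $\int_0^L\mu=\infty$;
\item a \emph{schedule with $N$ switches} on $[0,T]$ is a rate $\mu(x,t)$ that equals a static rate on each of $N+1$ consecutive time intervals, called \emph{stages};
\item the \emph{mass} of $P\in X$ is $p_0+\int_0^Lp_1$, its norm is $|p_0|+\|p_1\|_{L^1}$, and a \emph{distribution} is a nonnegative element of mass one. A new device has distribution $\Pn=(1,0)$.
\end{enumerate}

\subsection{Well-posedness of the Model}

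Fix a schedule. For a repair started at time $\sigma>-L$, put
\[
K(\sigma,t)=\exp\Big(-\int_{\max\{\sigma,0\}}^t\mu(\tau-\sigma,\tau)\,d\tau\Big)\quad\text{if }t<\sigma+L,
\]
and $K(\sigma,t)=0$ otherwise. Integration along characteristics gives
\begin{equation}\label{char}
p_1(x,t)=\begin{cases}\lambda p_0(t-x)K(t-x,t),&x<t,\\ p_1(x-t,0)K(t-x,t),&x>t.\end{cases}
\end{equation}
Given \eqref{char}, equation \eqref{eq0} is equivalent to conservation of mass, which is a Volterra equation of the second kind for $p_0$ with bounded kernel. So there is a unique solution, and $p_0$ is absolutely continuous. Gronwall's inequality gives the following continuity property.
\begin{itemize}
\item[(C)] Fix $P_0$ and the switching times. If $\sup_x|\int_0^x(\mu^{(n)}-\mu)|\to0$ in every stage, then the kernels $K$, and hence the functions $p_0$, converge uniformly.
\end{itemize}
If $P_0$ is a distribution, then $P(t)$ is the law of the strong Markov process that fails at rate $\lambda$ and is repaired at rate $\mu$. In that case $p_0'\ge-\lambda p_0$.

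For a static rate, let $S_\mu(x)=e^{-\int_0^x\mu}$ and $f_\mu=\mu S_\mu$ on $[0,L)$, both extended by zero to $\mathbb R$. Then $f_\mu$ is a probability density, and the solution operators $\T_\mu(t)$ form a positive contraction semigroup. Its steady state $\Pi_\mu$ is the distribution proportional to $(1,\lambda S_\mu)$. For $t\ge L$ we have
\begin{equation}\label{delay}
p_1(x,t)=\lambda p_0(t-x)S_\mu(x),\qquad p_0'(t)=-\lambda p_0(t)+\lambda\int_0^Lf_\mu(x)p_0(t-x)\,dx.
\end{equation}
In particular $p_0\in C^1[L,\infty)$.

\subsection{Problem Statement}

We use the targets of \cite{AH}. A \emph{target} is a distribution $P^*=(p_0^*,p_1^*)$ such that
\[
p_1^*\in W^{1,1}(0,L),\qquad p_1^*(0)=\lambda p_0^*,\qquad p_1^*(L)=0,\qquad (p_1^*)'<0.
\]
The derivative is the weak one, and the last inequality is understood almost everywhere. Equivalently, $P^*=\Pi_{\mu^*}$ for a static rate $\mu^*=-(p_1^*)'/p_1^*$ that is positive a.e. We write $S^*=S_{\mu^*}$.

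Given a distribution $P_0$, a target $P^*$ and a time $T$, we ask for a schedule with $P(T)=P^*$ and as few switches as possible. The schedule may depend on $P_0$.

If $P_0=\Pn$, then \eqref{char} gives $p_1(x,T)=0$ for $x>T$, so $T\ge L$ is necessary. The theorem of \cite{AH} is stated for all positive times. Its feedback cancels the transport term in \eqref{eq1}, and for $P_0=\Pn$ and $T<L$ it cannot be realized by a nonnegative repair rate.

\section{Switching Control Design}

By \eqref{delay}, a static rate reaches $P^*$ at a time $T\ge L$ only if $p_0(T-x)S_\mu(x)=p_0^*S^*(x)$. Taking logarithmic derivatives gives
\begin{equation}\label{basic}
\mu=\mu^*+r,\qquad r(x)=-\frac{p_0'(T-x)}{p_0(T-x)}.
\end{equation}
The stationary rate must therefore be corrected by the time-reversed transient of the availability. Where $\mu^*$ is close to zero, the constraint $\mu\ge0$ leaves the availability no room to rise. This is what makes switching necessary.

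For $T\ge2L$ put
\[
\omega(T)=2\lambda e^{\lambda L}(1-e^{-\lambda L})^{\lfloor T/L\rfloor-2},
\]
which tends to zero as $T\to\infty$. Our first result decides when no switch is needed.

\begin{theorem}\label{thm:zero}
Let $P^*$ be a target and $T\ge2L$.
\begin{enumerate}
\item[(i)] If $\essinf\mu^*\ge2\omega(T)$, then every distribution is steered to $P^*$ at time $T$ by a static rate $\mu$ with $\|\mu-\mu^*\|_\infty\le2\omega(T)$.
\item[(ii)] If $\essinf\mu^*=0$ and $4L\omega(T)\le1$, then there are distributions arbitrarily close to $P^*$ that no static rate steers to $P^*$ at time $T$.
\end{enumerate}
\end{theorem}

Part (ii) applies, for example, to every smooth target with $(p_1^*)'(0)=0$.

Call a target \emph{degenerate} if $\essinf_I\mu^*=0$ on every nonempty open interval $I\subset(0,L)$. No $C^1$ target is degenerate. A Lipschitz example is obtained by taking $-(p_1^*)'$ proportional to $(\sum_{n\ge1}2^{-n}|x-x_n|^{-1/2})^{-1}$, with $(x_n)$ dense in $(0,L)$. Degenerate targets are in fact Baire generic. Indeed, the densities $f_{\mu^*}$ of all targets form a $G_\delta$ subset of $L^1(0,L)$. Those of nondegenerate targets lie in the closed nowhere dense sets $\{f\ge1/n\text{ on }I\}$, where $I$ has rational endpoints.

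Our main result shows that one switch is enough, and it determines where the switch may be placed.

\begin{theorem}\label{thm:one}
Let $P^*$ be a target and $h>0$.
\begin{enumerate}
\item[(i)] Suppose that $h<L$ or that $P^*$ is not degenerate. For every $\eps>0$ there is $T_*$ such that, for all $T\ge T_*$, every distribution is steered to $P^*$ at time $T$ by a schedule whose only switch is at $T-h$. Both static rates are within $\eps$ of $\mu^*$ in $L^\infty(0,L)$.
\item[(ii)] Suppose that $h\ge L$ and that $P^*$ is degenerate. If $\T_\mu(h)Q=P^*$ for a static rate $\mu$ and a distribution $Q$, then $\mu=\mu^*$ and $Q=P^*$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $P^*$ be a target.
\begin{enumerate}
\item[(i)] For all large $T$, the least number of switches that suffices for every initial distribution is $0$ if $\essinf\mu^*>0$, and $1$ otherwise.
\item[(ii)] Restrict the switching times and the final time to multiples of $h$. If $h<L$ or $P^*$ is not degenerate, then $P^*$ is reachable from every distribution. Otherwise it is reachable only from itself. In particular, all targets are reachable from all distributions if and only if $h<L$.
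\end{enumerate}
\end{corollary}

The corollary follows directly from the two theorems. For the negative statement in (ii), apply Theorem \ref{thm:one}(ii) to each sampling interval, starting with the last.

Near the minimal time $L$, the number of switches remains finite but has no universal bound. Let $\log^*y$ be the number of times $\ln$ must be applied to $y$ to obtain a value at most $1$.

\begin{theorem}\label{thm:finite}
For every target $P^*$ and every $T>L$ there is $N$ such that every distribution is steered to $P^*$ at time $T$ with at most $N$ switches. For $P_0=\Pn$, finitely many switches also suffice when $T=L$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $1/\lambda\le\eps\le L/2$, and let $P^*$ be a target with $p_1^*(L-\eps)\ge\frac12p_1^*(0)$. Every schedule that steers $\Pn$ to $P^*$ at a time $T\le L+\eps$ has at least $\log^*(L/\eps)-3$ switches.
\end{theorem}

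The hypothesis on the target says that, under $\mu^*$, at least half of the repairs last until age $L-\eps$. It is met by some smooth targets with $\inf\mu^*>0$, and these need no switch at all when $T$ is large.

The proofs of Theorems \ref{thm:zero} and \ref{thm:one} use three ingredients, which we establish first. Two of them rest on Titchmarsh's convolution theorem \cite[Thm.\,4.3.3]{Hormander}: if $\alpha$ and $\alpha'$ are nonzero finite signed measures on $\mathbb R$ with compact support, and $\co$ denotes the convex hull, then
\begin{equation}\label{titch}
\co\supp(\alpha*\alpha')=\co\supp\alpha+\co\supp\alpha'.
\end{equation}

\subsection{Uniform Stability and Backward Uniqueness}

The first lemma is Doeblin's argument; see \cite{Gabriel} for its use with renewal equations. Fix $T\ge2L$. For $E\in X$, let $e_0(t)$ be the first component of $\T_\mu(t)E$, and define $D_\mu E\in C[0,L]$ by $(D_\mu E)(x)=-e_0'(T-x)$.

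\begin{lemma}\label{lem:mix}
Let $\mu$ be any static rate. If $P_0$ is a distribution, then $p_0(t)\ge e^{-\lambda L}$ for $t\ge L$. If $E$ has mass zero, then $\|D_\mu E\|_\infty\le e^{-\lambda L}\omega(T)\|E\|_X$.
\end{lemma}

\begin{proof}
The device is good at some time in $[t-L,t]$. From the first such time it stays good until $t$ with probability at least $e^{-\lambda L}$. This proves the first claim.

Applying it to the positive and negative parts of $E$, which have equal mass, gives $\|\T_\mu(L)E\|_X\le(1-e^{-\lambda L})\|E\|_X$. Hence $|e_0|\le(1-e^{-\lambda L})^{\lfloor T/L\rfloor-2}\|E\|_X$ on $[T-2L,T]$. The second claim now follows from \eqref{delay}.
\end{proof}

The second lemma is an instance of the absence of small solutions for delay equations, cf.\ \cite{HVL}.

\begin{lemma}\label{lem:inj}
For every static rate $\mu$ and every $t\ge0$, the operator $\T_\mu(t)$ is injective.
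\end{lemma}

\begin{proof}
By the semigroup property it suffices to treat $t=L$. Suppose that a solution satisfies $P(L)=0$, and let $q=p_1(\cdot,0)$. By \eqref{delay}, $p_0=0$ on $[0,L]$. Conservation of mass then gives
\[
\int_0^{L-t}\frac{q(y)}{S_\mu(y)}S_\mu(y+t)\,dy=0,\qquad 0<t\le L.
\]
Fix $l<L$, and put $\psi=\one_{(0,l)}q/S_\mu\in L^1$ and $k(u)=S_\mu(L-u)$. The last identity shows that $\psi*k=0$ on $(-\infty,l)$. Since $\supp k=[0,L]$, \eqref{titch} forces $\psi=0$. As $l$ is arbitrary, $q=0$.
\end{proof}

\subsection{Design of the Last Stage}

Fix $h>0$. Given $w\in L^1(h,h+L)$, we seek a function $z$ that is continuous on $[0,h]$, equals $w$ on $(h,h+L)$, and satisfies
\begin{equation}\label{lin}
z(s)+\lambda\int_0^LS^*(x)z(s+x)\,dx=0,\qquad0\le s\le h.
\end{equation}
In $C[0,h]$ this equation reads $(\Id+V)z=-Bw$, where
\[
Vz(s)=\lambda\int_s^hS^*(y-s)z(y)\,dy,\qquad Bw(s)=\lambda\int_h^{h+L}S^*(y-s)w(y)\,dy.
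\]
Since $V$ is a Volterra operator, the solution is $Gw$, where $G=-(\Id+V)^{-1}B$ is bounded from $L^1(h,h+L)$ to $C[0,h]$. The next lemma is a variant of a classical approximation property of mean periodic functions \cite{Kahane}.

\begin{lemma}\label{lem:dense}
Let $Z\subset[0,\min\{h,L\}]$ be compact, with $Z\ne[0,L]$. Then the restrictions $(Gw)|_Z$ are dense in $C(Z)$.
\end{lemma}

\begin{proof}
Let $\varrho$ be a signed measure on $Z$ that annihilates all these restrictions. Let $V'$ be the adjoint of $V$, and put $\alpha=(\Id+V')^{-1}\varrho$, a measure on $[0,h]$. Then $\varrho=\alpha+\lambda(S^**\alpha)$ on $[0,h]$. Moreover $\langle\alpha,Bw\rangle=-\langle\varrho,Gw\rangle=0$ for all $w$, so $S^**\alpha=0$ on $(h,h+L)$. Therefore
\[
\varrho=(\delta_0+\lambda S^*)*\alpha\quad\text{on }\mathbb R.
\]
If $\alpha\neq0$, then \eqref{titch} gives $[0,L]+\co\supp\alpha\subset[0,L]$. So $\alpha$ is a nonzero multiple of $\delta_0$, and $\supp\varrho=[0,L]$. This contradicts $Z\ne[0,L]$. Thus $\varrho=0$, and the Hahn--Banach theorem concludes the proof.
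\end{proof}

We can now reach $P^*$ in one stage from a target whose rate is bounded away from zero.

\begin{prop}\label{prop:last}
Suppose that $h<L$ or that $P^*$ is not degenerate. Then there are static rates $\mu$ and $\hat\mu$, arbitrarily close to $\mu^*$ in $L^\infty$, such that $\essinf\hat\mu>0$ and $\T_\mu(h)\Pi_{\hat\mu}=P^*$.
\end{prop}

\begin{proof}
If $h<L$, let $I=\emptyset$ and $Z=[0,h]$. Otherwise choose a nonempty open interval $I\subset(0,L)$ on which $\mu^*\ge c>0$, and let $Z=[0,L]\setminus I$. Put $\zeta(y)=L+2h-y$, so that $\zeta\ge h$ on $[0,h+L]$ and $\zeta(y)-\zeta(y+h)=h$.

For $\gamma>0$ let
\[
A_\gamma=\{y\in(h,h+L):\ \mu^*(y-h)\ge\gamma,\ \text{and }\mu^*(y)\ge\gamma\text{ if }y<L\}.
\]
Since $\mu^*>0$ a.e., the bounded functions that vanish outside some $A_\gamma$ are dense in $L^1(h,h+L)$. By Lemma \ref{lem:dense} we can fix $\gamma$ and such a function $\phi$ with $|G(\zeta+\phi)-\zeta|<h/4$ on $Z$. Extend $\phi$ by zero to $[0,h]$.

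Keep $z=\zeta+\phi$ on $(h,h+L)$, put $U(y)=1+\eta\int_0^yz$, and consider the equation
\begin{equation}\label{nonlin}
z(s)+\lambda\int_0^L\frac{S^*(x)}{U(x)}\,z(s+x)\,dx=0,\qquad0\le s\le h.
\end{equation}
At $\eta=0$ this is \eqref{lin}; call its solution $z_0$. Near $(0,z_0)$, the left side is a smooth map of $(\eta,z|_{[0,h]})$ into $C[0,h]$. Its derivative in $z$ at that point is $\Id+V$. The implicit function theorem therefore gives solutions $z_\eta$ that converge uniformly to $z_0$ as $\eta\to0$.

Put $r=U'/U$, so that $r/\eta\to z_0$ uniformly on $[0,h+L)$. For small $\eta>0$ we have
\begin{equation}\label{rest}
|r-\eta(\zeta+\phi)|\le\eta h/3\quad\text{on }Z\cup(h,h+L),\qquad 2\eta\|\phi\|_\infty\le\gamma.
\end{equation}
Define, for $0<x<L$,
\[
\mu(x)=\mu^*(x)+r(x),\qquad \hat\mu(x)=\mu^*(x)+r(x)-r(x+h).
\]
Both differ from $\mu^*$ by $O(\eta)$ in $L^\infty$. In particular, both are at least $c/2$ on $I$ for small $\eta$.

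Let $x\notin I$. Then $x$ and $x+h$ lie in $Z\cup(h,h+L)$. Also $\mu^*(x)\ge\eta|\phi(x)|+\eta|\phi(x+h)|$, because the right side is at most $\gamma$ and vanishes unless $\mu^*(x)\ge\gamma$. So \eqref{rest} gives $\mu(x)\ge2\eta h/3$ and $\hat\mu(x)\ge\eta h/3$. Thus $\mu$ and $\hat\mu$ are static rates, and $\essinf\hat\mu>0$.

Finally, note that $S_\mu=S^*/U$. For $0\le t\le h$ and $s=h-t$, set
\[
p_0(t)=p_0^*U(s),\qquad p_1(x,t)=\lambda p_0^*U(s+x)S_\mu(x).
\]
This pair satisfies \eqref{char} for the rate $\mu$. The derivative of its mass with respect to $s$ is $\eta p_0^*$ times the left side of \eqref{nonlin}, which is zero. So the pair is a solution, and $P(h)=P^*$. At $t=0$ it has mass one, and
\[
\frac{p_1(x,0)}{\lambda p_0(0)}=S^*(x)\frac{U(x+h)}{U(x)U(h)}=S_{\hat\mu}(x).
\]
Hence $P(0)=\Pi_{\hat\mu}$.
\end{proof}

\section{Bilinear Controllability with at Most One Switch}

\begin{proof}[Proof of Theorem \ref{thm:zero}(i)]
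Let $\mathcal C$ be the set of Lipschitz functions $v$ on $[0,L]$ with $v(0)=0$ and $|v'|\le2\omega(T)$. It is convex and compact in $C[0,L]$. For $v\in\mathcal C$, the function $\mu=\mu^*+v'$ is a static rate. Solve the system from $P_0$ with this rate, and put
\[
\Phi(v)(x)=\ln\frac{p_0(T-x)}{p_0(T)}.
\]
Since $\Pi_\mu$ is stationary, $\Phi(v)'=D_\mu(P_0-\Pi_\mu)/p_0(T-\cdot)$. Lemma \ref{lem:mix} shows that $\Phi(v)\in\mathcal C$, and $\Phi$ is continuous by (C). Schauder's theorem gives a fixed point $v$. For this $v$,
\[
p_1(x,T)=\lambda p_0(T-x)S^*(x)e^{-v(x)}=\lambda p_0(T)S^*(x).
\]
So $P(T)$ is proportional to $P^*$. Both have mass one, and hence they are equal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}(i)]
Take $\mu$ and $\hat\mu$ from Proposition \ref{prop:last}, within $\eps/2$ of $\mu^*$. Let $T$ be so large that $T-h\ge2L$ and $2\omega(T-h)\le\min\{\essinf\hat\mu,\eps/2\}$. By Theorem \ref{thm:zero}(i), a static rate within $\eps/2$ of $\hat\mu$ steers $P_0$ to the target $\Pi_{\hat\mu}$ at time $T-h$. Then switch to $\mu$.
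\end{proof}

\subsection{Necessity of the Switch}

\begin{proof}[Proof of Theorem \ref{thm:zero}(ii)]
By compactness there is $x_0\in[0,L]$ such that $\mu^*$ has essential infimum zero on every neighborhood of $x_0$.

The first component of $\T_{\mu^*}(t)\Pn$ is not constant on $[T-x_0,\infty)$. Otherwise \eqref{delay} would give $\T_{\mu^*}(T+L)\Pn=P^*$, contrary to Lemma \ref{lem:inj}. We can therefore choose $\tau\ge0$ and a sign such that
\[
F=\pm(\T_{\mu^*}(\tau)\Pn-P^*)\quad\text{and}\quad\rho=D_{\mu^*}F/p_0^*
\]
satisfy $\rho(x_0)<0$. The element $F=(F_0,F_1)$ has mass zero, with $|F_0|\le1$ and $|F_1|\le\lambda S^*$.

For $r\in C[0,L]$, let $\Pi(r)$ be the distribution proportional to $(1,\lambda S^*(x)e^{-\int_0^xr})$. Differentiating along the segment from $r$ to $\tilde r$ gives
\begin{equation}\label{lip}
\|\Pi(r)-\Pi(\tilde r)\|_X\le2L\|r-\tilde r\|_\infty.
\end{equation}
For small $\eta>0$, the element $P_0^\eta=\Pi(\eta\rho)+\eta F$ is a distribution, and $P_0^\eta\to P^*$ as $\eta\to0$.

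Suppose that, along a sequence $\eta\to0$, some static rate $\mu$ steers $P_0^\eta$ to $P^*$ at time $T$. By \eqref{basic}, $\mu=\mu^*+r$ with $r\in C[0,L]$. Also $\Pi_\mu=\Pi(r)$, $p_0(T-x)=p_0^*e^{\int_0^xr}$, and
\[
r=\frac{D_\mu(P_0^\eta-\Pi(r))}{p_0(T-\cdot)}=\frac{\eta D_\mu F}{p_0(T-\cdot)}+\frac{D_\mu(\Pi(\eta\rho)-\Pi(r))}{p_0(T-\cdot)}.
\]
By Lemma \ref{lem:mix}, \eqref{lip} and $4L\omega(T)\le1$, the last term is bounded by $\frac12\|r-\eta\rho\|_\infty$. Hence
\begin{equation}\label{close}
\|r-\eta\rho\|_\infty\le2\eta\Big\|\frac{D_\mu F}{p_0(T-\cdot)}-\rho\Big\|_\infty.
\end{equation}
The norm on the right is bounded by Lemma \ref{lem:mix}, so $r\to0$ uniformly. It follows that $p_0(T-\cdot)\to p_0^*$ uniformly and $f_\mu\to f_{\mu^*}$ in $L^1$. By (C) and \eqref{delay}, also $D_\mu F\to D_{\mu^*}F$ uniformly.

Now \eqref{close} gives $r/\eta\to\rho$ uniformly. For small $\eta$, the continuous function $r$ is therefore negative at $x_0$. Since $\mu^*\ge-r$ a.e., this contradicts the choice of $x_0$.
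\end{proof}

\subsection{Position of the Switch}

\begin{proof}[Proof of Theorem \ref{thm:one}(ii)]
Consider the last $L$ time units of the trajectory. Reset the clock so that $P(L)=P^*$, and let $q=p_1(\cdot,0)$. The identity $p_0(L-x)S_\mu(x)=p_0^*S^*(x)$ shows that $p_0>0$ on $(0,L]$. By \eqref{char}, the repair flux $\int_0^L\mu p_1\,dx$ equals
\[
J(t)=\lambda\int_0^tf_\mu(x)p_0(t-x)\,dx+\int_0^L\frac{q(y)}{S_\mu(y)}f_\mu(y+t)\,dy\in[0,\infty].
\]
The first term is continuous. The second is an increasing limit of continuous functions, as one sees by truncating $q/S_\mu$. Thus $J$ is lower semicontinuous, and
\[
r(x)=\lambda-\frac{J(L-x)}{p_0(L-x)}
\]
is upper semicontinuous on $[0,L)$. By \eqref{eq0} and \eqref{basic}, $\mu=\mu^*+r$ a.e.

If $r$ were negative at some point, then $\mu^*\ge-r$ would be bounded away from zero on an interval. Since $P^*$ is degenerate, we conclude that $r\ge0$ at every point of $[0,L)$, including $x=0$. On the other hand,
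\[
J(L)=\int_0^L\mu p_1^*\,dx=\lambda p_0^*+\int_0^Lrp_1^*\,dx,\qquad\text{so}\qquad p_0^*r(0)+\int_0^Lrp_1^*\,dx=0.
\]
Hence $r=0$ a.e., that is, $\mu=\mu^*$. Then $\T_{\mu^*}(h)(Q-P^*)=0$, and Lemma \ref{lem:inj} gives $Q=P^*$.
\end{proof}

\section{Bilinear Controllability near the Minimal Time}

When $T$ is close to $L$ we cannot wait for transients to decay. Instead we shape the density while the repairs are young, in such a way that the availability does not rise.

\begin{proof}[Proof of Theorem \ref{thm:finite}]
First let $d=T-L>0$. Fix $0<a<d$ with $a\le L/2$ and $a/L$ rational. Choose $\ell$ such that
\begin{equation}\label{ell}
L-a/2<\ell<L,\qquad 2S^*(\ell)\le(p_0^*)^2S^*(a).
\end{equation}
Write $\mu^*=\beta+\kappa$ with $\beta=\mu^*\one_{(0,\ell)}$, so that $\kappa$ is a static rate. Let $\tilde\kappa$ be the static rate that vanishes on $(0,\ell)$ and has $S_{\tilde\kappa}(x)=\int_x^LS_\kappa\big/\int_\ell^LS_\kappa$ for $x\ge\ell$. Then $f_{\tilde\kappa}\le C$ and $S_{\tilde\kappa}\le CS_\kappa$. Throughout the proof, $C$ is independent of $P_0$ and of the parameters $n,R,v$ introduced next.

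\medskip\noindent\emph{Step 1: the schedule.} Let $R>0$, and let $n$ be such that $a$ is a multiple of $\delta=L/n$. Consider the compact convex subset of $C[0,L]$
\[
\mathcal C=\{v\text{ Lipschitz}:\ v(0)=0,\ 0\le v'\le\lambda,\ v(L)\le-\ln p_0^*\}.
\]
For $v\in\mathcal C$ put $\nu_{-1}=0$ and
\[
\nu_j(y)=\one_{(0,\delta)}(y)\sum_{i=0}^j(\beta+v')(i\delta+y),\qquad0\le j<n.
\]
We use the schedule $\mu=\mu_A+\mu_B$, where
\[
\mu_A=\begin{cases}\nu_{n-1}+R,&t<d,\\ \nu_j,&T-(j+1)\delta\le t<T-j\delta,\end{cases}\qquad
\mu_B=\begin{cases}\tilde\kappa,&t<T-a,\\ \kappa,&t\ge T-a.\end{cases}
\]
It has $n$ switches.

Consider a repair that has age $x=j\delta+y$ at time $T$, where $0<y<\delta$. The integral of $\mu_A$ along its characteristic is
\begin{equation}\label{expo}
\int_0^y\nu_j+\int_y^\delta\nu_{j-1}=\int_0^x\beta+v(x).
\end{equation}
Before time $T-a$ its age is less than $\ell$, so the integral of $\mu_B$ is $\int_0^x\kappa$. Therefore
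\begin{equation}\label{final}
p_1(x,T)=\lambda p_0(T-x)S^*(x)e^{-v(x)}.
\end{equation}

\medskip\noindent\emph{Step 2: the repair flux.} Let $t>d$ lie in the stage with $\mu_A=\nu_j$, and suppose that $p_0(t)\ge p_0^*$. The rate vanishes at ages between $\delta$ and $\ell$. Put
\[
\theta_j=e^{-\int_0^\delta\nu_j}\ge p_0^*\,S^*(\min\{(j+1)\delta,\ell\}).
\]
All earlier rates are at least $\nu_j$, and $p_0(t-y)\le e^{\lambda\delta}p_0(t)$ for $y<\delta$. Hence
\begin{equation}\label{young}
\int_0^\delta\mu p_1\,dy\le\lambda e^{\lambda\delta}p_0(t)\int_0^\delta\nu_j(y)e^{-\int_0^y\nu_j}\,dy=\lambda e^{\lambda\delta}p_0(t)(1-\theta_j).
\end{equation}
We split $\int_\ell^L\mu p_1\,dx$ according to the starting time $\sigma=t-x$ of the repair.
\begin{enumerate}
\item[(a)] Repairs with $\sigma<0$ are present only if $t<L$, and then $\mu_B=\tilde\kappa$ because $L<T-a$. Their initial age is less than $L-d$. They contribute at most $e^{-Rd}\|f_{\tilde\kappa}\|_\infty/S_{\tilde\kappa}(L-d)\le Ce^{-Ra/2}$.
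\item[(b)] For $0\le\sigma\le d-a/2$, we have $p_1\le\lambda e^{-Ra/2}S_{\tilde\kappa}$ if $t<T-a$, and $p_1\le C\lambda e^{-Ra/2}S_\kappa$ otherwise. Since $f_{\tilde\kappa}$ and $f_\kappa$ have integral one, these repairs contribute at most $Ce^{-Ra/2}$.
\item[(c)] Repairs with $\sigma>d-a/2$ reach age $\ell$ only after time $T-a$. By then the integral of $\mu_A$ along their characteristic is at least $\int_0^L\beta=-\ln S^*(\ell)$. For $\sigma\ge d$ this follows from \eqref{expo}. For $\sigma<d$ it holds because $\mu_A\ge\nu_{n-1}$ up to time $d+\delta$. So $p_1\le\lambda S^*(\ell)S_\kappa$, and these repairs contribute at most $\lambda S^*(\ell)$. They contribute only when $(j+1)\delta\le a$, and then $\lambda S^*(\ell)\le\frac12\lambda p_0(t)\theta_j$ by \eqref{ell}.
\end{enumerate}
Inserting \eqref{young} and (a)--(c) in \eqref{eq0}, we obtain for a.e.\ such $t$
\begin{equation}\label{mono}
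\frac{p_0'(t)}{\lambda p_0(t)}\le e^{\lambda\delta}-1+Ce^{-Ra/2}-\tfrac12p_0^*S^*(\ell).
\end{equation}
Fix $n$ and $R$ so large that the right side is negative.

\medskip\noindent\emph{Step 3: the fixed point.} Let $\bar p=\max\{p_0,p_0^*\}$. By Step 2, $-\lambda\bar p\le\bar p\,'\le0$ a.e.\ on $[d,T]$. Also $p_0^*\le\bar p\le1$. So the function $x\mapsto\ln(\bar p(T-x)/\bar p(T))$ belongs to $\mathcal C$, and by (C) it depends continuously on $v$. By Schauder's theorem it equals $v$ for some $v\in\mathcal C$. Then \eqref{final} becomes
\[
p_1(x,T)=\lambda\bar p(T)S^*(x)\,\frac{p_0(T-x)}{\bar p(T-x)}.
\]
If $p_0(T)>p_0^*$, then $\bar p=p_0$ on $[d,T]$, and $P(T)=(p_0(T)/p_0^*)P^*$ would have mass greater than one. So $\bar p(T)=p_0^*$, which gives $P(T)\le P^*$. Both have mass one, and hence $P(T)=P^*$.

If $T=L$ and $P_0=\Pn$, take $a=L/2$ and omit the stage $t<d$. No repair starts before time $0$, so cases (a) and (b) do not occur. The same proof applies, without the term $Ce^{-Ra/2}$ in \eqref{mono}.
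\end{proof}

\subsection{A Lower Bound on the Number of Switches}

We follow the concentration function, in the sense of L\'evy, of the last time at which the device was good. The point is that a single stage, however long, can reduce this concentration only to about its logarithm.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\gamma=p_1^*(L-\eps)$. Then $p_1^*\le2\gamma$, $p_0^*\le2\gamma\eps$ and $\gamma(L-\eps)\le1$. Since $p_1$ does not increase along characteristics and $T\le L+\eps$,
\begin{equation}\label{floor}
p_1(x,t)\ge p_1^*(x+T-t)\ge\gamma\qquad\text{for }0\le x\le t-2\eps,\ t\le T.
\end{equation}
Let $\Sigma_t=t$ if the device is good at time $t$. Otherwise let $\Sigma_t$ be the starting time of the current repair. Define
\[
H(t)=\frac1{\gamma\eps}\sup_I\mathbb P(\Sigma_t\in I),
\]
where $I$ ranges over closed intervals of length $\eps$. Then
\begin{equation}\label{ends}
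H(0)=\frac1{\gamma\eps}\ge\frac{L}{2\eps},\qquad H(T)\le4.
\end{equation}
For $s\le t$, either $\Sigma_t=\Sigma_s$ or $\Sigma_t\in[s,t]$. So for every integer $k\ge1$,
\begin{equation}\label{short}
H(s)\le(k+1)H(t)\qquad\text{if }0\le t-s\le k\eps.
\end{equation}

Now let $[s,t]$ be a stage of length greater than $6\eps$, with static rate $\mu$. Write $H=H(t)$, $b=t-3\eps$ and $M(x)=\int_0^x\mu$. We claim that
\begin{equation}\label{long}
H(s)\le32H^2e^H.
\end{equation}

\medskip\noindent\emph{Step 1: old repairs survive.} If a repair is completed during $[t-\eps,t]$, then $\Sigma_t\in[t-\eps,t]$. Counting only repairs of age at most $b$ at time $t-\eps$, and using \eqref{floor}, we get
\begin{align*}
\gamma\eps H&\ge\int_0^bp_1(x+\eps,t)\big(e^{M(x+\eps)-M(x)}-1\big)\,dx\\
&\ge\gamma\int_0^b\big(M(x+\eps)-M(x)\big)\,dx\ \ge\ \gamma\eps\big(M(b)-M(\eps)\big).
\end{align*}
The device was new at time $0$, so up to time $b$ all ages are at most $b$. A repair that has age at least $\eps$ at some time in $[s,b]$ is therefore still in progress at time $b$ with conditional probability at least $e^{-H}$.

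\medskip\noindent\emph{Step 2: repairs become old.} Start a device in the good mode under the static rate $\mu$. Let $\pi$ be the probability that one of its repairs reaches age $\eps$ within time $2\eps$.

By \eqref{floor}, the event $\{\Sigma_t\in[t-2\eps,t-\eps]\}$ has probability at least $\gamma\eps$. It requires the device to be good at some time in $[t-2\eps,t]$, which has probability $\mathbb P(\Sigma_t\ge t-2\eps)\le2\gamma\eps H$. It also requires a repair to reach age $\eps$ between the first such time and $t$. The strong Markov property gives $\gamma\eps\le2\gamma\eps H\pi$, that is, $\pi\ge1/(2H)$.

\medskip\noindent\emph{Step 3: concentration persists.} Condition on the state at time $s$. If a repair of age at least $\eps$ is in progress, then $\Sigma_b=\Sigma_s$ with probability at least $e^{-H}$, by Step 1.

Otherwise $\Sigma_s>s-\eps$. During $[s,s+\eps]$, either the current repair reaches age $\eps$ or the device is good at some time. So with probability at least $\pi$, some repair reaches age $\eps$ during $[s,s+3\eps]\subset[s,b]$. The first such repair started no later than $s+2\eps<\Sigma_s+3\eps$, and Step 1 applies to it. In both cases
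\[
\mathbb P\big(\Sigma_s\le\Sigma_b\le\Sigma_s+3\eps\ \big|\ \Sigma_s\big)\ge\pi e^{-H}\ge\frac{e^{-H}}{2H}.
\]
Thus $H(s)\le2He^H\cdot4H(b)$. Since $H(b)\le4H$ by \eqref{short}, this proves \eqref{long}.

\medskip
Put $Y=3\max\{H,4\}$, as a function of time. For $u\ge4$ we have $96u^2e^u\le e^{3u}$. So \eqref{long}, together with \eqref{short} for $k=6$, gives $Y(s)\le e^{Y(t)}$ for every stage $[s,t]$. By \eqref{ends}, $Y(0)\ge L/\eps$ and $Y(T)=12$. A schedule with $N$ switches has $N+1$ stages, and $\log^*12=2$. Hence $\log^*(L/\eps)\le N+3$.
\end{proof}

Theorem \ref{thm:lower} has content only when $\lambda L$ is large, and its targets then have low availability. We have not found a matching upper bound. For these targets with $\eps=1/\lambda\le L/4$, $P_0=\Pn$ and $T=L$, one may take $a=L/2$ and $S^*(\ell)=(p_0^*)^2/4$ in \eqref{ell}. Since $p_0^*\ge1/(1+\lambda L)$, estimate \eqref{mono} then shows that $O((\lambda L)^4)$ switches suffice.

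\section{Conclusion}

Exact bilinear controllability of the two-state reparable system can be achieved with finitely many nonnegative, time-independent repair rates. For large final times the least number of switches is zero or one, and we have determined which it is for every target. We have also determined which sampling periods allow each target to be reached. Near the minimal time $L$ the number of switches is finite, but it cannot be bounded independently of the failure rate and the target. Its true order of growth in $\lambda L$ remains open.

\begin{thebibliography}{99}

\bibitem{AH} D.~O. Adu and W.~Hu, Bilinear controllability of a simple reparable system, arXiv:2407.05009, 2024.

\bibitem{AH2} D.~O. Adu and W.~Hu, Well-posedness and bilinear controllability of a repairable system with degraded state, arXiv:2407.05014, 2024.

\bibitem{BHM} N.~Boardman, W.~Hu and R.~Mishra, Optimal maintenance design for a simple reparable system, \emph{Proc. 58th IEEE Conference on Decision and Control}, 2019.

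\bibitem{Chung} W.~K. Chung, A reparable multistate device with arbitrarily distributed repair times, \emph{Microelectronics Reliability} 21 (1981).

\bibitem{EKKB} K.~Elamvazhuthi, H.~Kuiper, M.~Kawski and S.~Berman, Bilinear controllability of a class of advection-diffusion-reaction systems, \emph{IEEE Trans. Automat. Control} 64 (2019); arXiv:1711.01696.

\bibitem{Gabriel} P.~Gabriel, Measure solutions to the conservative renewal equation, \emph{ESAIM Proc. Surveys} 62 (2018).

\bibitem{HVL} J.~K. Hale and S.~M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations}, Springer, 1993.

\bibitem{HMT} N.~Hegoburu, P.~Magal and M.~Tucsnak, Controllability with positivity constraints of the Lotka--McKendrick system, \emph{SIAM J. Control Optim.} 56 (2018).

\bibitem{Hormander} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer, 1990.

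\bibitem{Hu} W.~Hu, Differentiability and compactness of the $C_0$-semigroup generated by the reparable system with finite repair time, \emph{J. Math. Anal. Appl.} 433 (2016).

\bibitem{HLXZ} W.~Hu, R.~Lai, H.~Xu and C.~Zheng, Optimal impulse control of a simple reparable system in a nonreflexive Banach space, arXiv:1703.09392, 2017.

\bibitem{Kahane} J.-P. Kahane, \emph{Lectures on Mean Periodic Functions}, Tata Institute of Fundamental Research, 1959.

\bibitem{KK} I.~Karafyllis and M.~Krstic, Stability of integral delay equations and stabilization of age-structured models, \emph{ESAIM Control Optim. Calc. Var.} 23 (2017); arXiv:1609.09437.

\bibitem{Khapalov} A.~Y. Khapalov, \emph{Controllability of Partial Differential Equations Governed by Multiplicative Controls}, Lecture Notes in Math. 1995, Springer, 2010.

\bibitem{XYZ} H.~Xu, J.~Yu and G.~Zhu, Asymptotic property of a reparable multi-state device, \emph{Quart. Appl. Math.} 63 (2005).

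\end{thebibliography}

\end{document}
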